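# Sharp Recovery Guarantees for GAP-net in Snapshot Compressive Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A snapshot compressive imaging (SCI) camera masks $B$ frames of $n$ pixels and records their sum. GAP-net recovers the frames by alternating a linear step with a denoiser. For independent Gaussian masks, Meng, Jalali and Yuan proved that about $B^2\rho^4h/\delta^4$ pixels give error $O(B\delta)$. Here $\rho$ is the dynamic range, and $\delta$ and $h$ are the distortion and the entropy of the denoiser's generative model. We show that $O(\rho^2h/\delta^2)$ pixels give error $2\delta$, and that the error bound tends to $\delta$ as $n$ grows. We then treat noisy measurements through on/off masks of density $p$, in which a mask element may serve $\kappa$ pixels. Shifting one mask gives $\kappa=B$. The squared error is of order at most

$$\delta^2+\delta\rho\sqrt{\frac{pB\kappa h}{n}}+\frac{\kappa\rho^2h}{n}+\frac{\sigma^2h}{pBn},$$

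where $\sigma^2$ is the noise variance. This rate is also attained with the unit step size used in practice. For independent and for linearly shifted masks, we prove a lower bound for all decoders that matches it up to logarithms, and up to constants in an explicit range.

**Index Terms:** Snapshot compressive imaging, generalized alternating projection, generative models, shifted masks, minimax rates.

## I. Introduction

An SCI system encodes a video or a spectral cube optically into one image and relies on a decoder to separate the frames. GAP-net [1] is a decoder obtained by unfolding generalized alternating projection (GAP). Its convergence theorem [1, Theorem 1] models each denoiser as the projection onto the range of a generative function. That theorem has four limitations.

- (a) It needs $n\gtrsim B^2\rho^4h/\delta^4$, and its error floor exceeds $2B\delta$.
- (b) It assumes Gaussian masks and no noise, whereas physical masks pass or block light.
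- (c) It assumes independent masks, which excludes spectral SCI and video SCI with a moving mask.
- (d) Its proof multiplies the linear step by $B$, whereas the implemented network takes a unit step.

This paper addresses all four and determines what on/off coding and shifting cost in the worst case.

### A. Related work

We quote all results with $\delta$ as a root-mean-square distortion and $h$ as the logarithm of the size of a codebook or net.

Jalali and Yuan [2] began the theory with independent Gaussian masks. They bound the squared error of exhaustive least squares by $\delta^2+O(\rho^2\sqrt{h/n})$. They obtain error $O(\delta)$ for projected gradient descent (PGD) when $n\gtrsim\rho^4h/\delta^4$, and for GAP with step $B$ when $n\gtrsim B\rho^4h/\delta^4+B^2\rho^2h/\delta^2$.

Zhao and Jalali [3] study on/off masks. At $p=1/2$, their squared-error bound for least squares is of order $B\delta^2+B\rho^2\sqrt{h/n}$. Their PGD theorem states error $O(B\delta)$ for $n\gtrsim B^2\rho^4h/\delta^4$. Similar least-squares bounds hold for untrained networks [4] and under saturation [5]. The Markov masks of [3] are dependent either within frames or across frames, while a shifted mask couples different pixels of different frames. For sparse signals, restricted isometries have been studied for spectral SCI [6] and for block diagonal matrices [7].

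Several of our ingredients are known:

- Nets for Lipschitz generators appear in [8].
- One projection of an unbiased back-projection is known to be statistically accurate in other models [9].
- Handling the mean separately is customary for nonnegative apertures [10].
- Finner's inequality [11] is an established tool for sums in which each variable is read a bounded number of times [12], [13].
- Our converse uses Assouad's method and the cosine-squared prior [14].

### B. Contributions of this work

- For the algorithm and masks of [1], we remove every power of $B$ from both the pixel count and the error, and replace $\rho^4/\delta^4$ by $\rho^2/\delta^2$ (Theorem 1).
- For noisy on/off masks, possibly shifted, we prove the rate in the abstract (Theorem 2). The coefficient of $\delta^2$ is one, rather than of order $pB$.
- We attain these rates with the unit step, by placing a fixed gain in the first one or two denoisers (Theorem 3).
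- We prove a converse for all decoders (Theorem 4).

The table lists pixel counts up to constants, with $p=1/2$. The last column is sufficient, and it is also necessary under the conditions of Corollary 1.

| Masks | Earlier iterative decoders | This paper, error $2\delta$ |
|---|---|---|
| Gaussian, independent | $\rho^4h/\delta^4$, error $O(\delta)$ [2] | $\rho^2h/\delta^2$ |
| Gaussian, shifted | none known to us | $B\rho^2h/\delta^2$ |
| On/off, independent | $B^2\rho^4h/\delta^4$, error $O(B\delta)$ [3] | $B\rho^2h/\delta^2$ |
| On/off, shifted | none known to us | $B^2\rho^2h/\delta^2$ |

## II. Video SCI and Spectral SCI

Let $B\ge2$. For $x\in\mathbb R^{nB}$, let $x_i\in\mathbb R^B$ collect the values at pixel $i$. We write $|\cdot|$ for the Euclidean norm and use the normalized quantities

$$\langle x,x'\rangle=\frac{x^\top x'}{nB},\qquad \|x\|=\frac{|x|}{\sqrt{nB}}.$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

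### A. Forward Model of Video SCI

Let $d_i\in\mathbb R^B$ hold the mask values at pixel $i$. The camera records $y=Hx^*+z$, that is,

$$y_i=d_i^\top x_i^*+z_i,\qquad i=1,\dots,n.$$

We consider two models.

- **Gaussian masks.** The mask values are $\mathcal N(0,1)$ and $z=0$, as in [1]. We set $m=1$ and $\sigma=0$.
- **On/off masks.** The mask values are Bernoulli$(p)$ with $1/B\le p\le1/2$, and $z\sim\mathcal N(0,\sigma^2I)$ is independent of them. We set $m=pB$.

Put $N_i=|d_i|^2$. The pseudoinverse of $H$ is given by $(H^+y)_i=d_iy_i/N_i$. Quotients by $N_i$ or $|d_i|$ are read as zero when $d_i=0$. The matrix $P=H^+H$ is an orthogonal projection.

### B. Forward Model of Spectral SCI

A disperser makes the $B$ channels see $B$ translates of one mask, and a moving mask has the same effect on video. Where the sheared cube is padded with zeros, we pad the mask with fresh random values, which leaves $y$ unchanged.

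To cover all cases, suppose that the mask values are taken, in a fixed pattern, from a pool of i.i.d. variables. Each pixel uses $B$ distinct variables, and each variable is used by at most $\kappa$ pixels, where $1\le\kappa\le B$. *Independent masks* have $\kappa=1$. Any $B$ distinct translates of one mask, in any directions, satisfy the assumption with $\kappa=B$. The *linearly shifted mask* is the case $d_{ib}=M_{i+b}$ with i.i.d. $M_j$.

## III. GAP-net for SCI

Let $\mathcal Q\subset[-\rho/2,\rho/2]^{nB}$ be a compact signal class. Stage $k$ has a generator $g_k:\mathcal U^{\eta_k}\to[-\rho/2,\rho/2]^{nB}$, where $\mathcal U\subset[-1,1]$ is closed. Its range $\mathcal G_k$ covers $\mathcal Q$ with distortion $\delta_k$, meaning that

$$\min_{v\in\mathcal G_k}\|x-v\|\le\delta_k\quad\text{for all }x\in\mathcal Q.$$

We assume $\eta_k\le\eta\le n/\kappa$. We also assume that each $g_k$ is Lipschitz between Euclidean norms with constant at most $\Lambda\rho\sqrt{nB/\eta}$, where $\Lambda\ge1$. We write $\Pi_{\mathcal S}$ for a nearest-point map onto a compact set $\mathcal S$.

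Let $J$ replace every frame by the average of the $B$ frames, and let $J^\perp=I-J$. Vectors in the range of $J$ are called *static*, and those in the range of $J^\perp$ *dynamic*.

For Gaussian masks, $\mathrm EP=I/B$. For on/off masks, $\mathrm E[d_id_i^\top/N_i]$ is invariant under permutations, has eigenvalue $p$ on the constant vector, and has trace $1-(1-p)^B$. Hence

$$\mathrm EP=pJ+\frac\beta BJ^\perp,\qquad \beta=\frac{B(1-p)}{B-1}\Big(1-(1-p)^{B-1}\Big)\in\Big[\frac14,1\Big].\tag{1}$$

The range of $\beta$ follows from $1/B\le p\le1/2$ and $(1-1/B)^{B-1}\le1/2$.

Set $\mathcal S_k=\mathcal G_k$ for Gaussian masks and $\mathcal S_k=J\mathcal G_k+J^\perp\mathcal G_k$ for on/off masks. Projecting onto the latter set fits the static and dynamic parts separately, with the same generator. With $\Gamma=(\mathrm EP)^{-1}$, the **rescaled GAP-net** is

$$v^{(0)}=0,\qquad x^{(k)}=v^{(k-1)}+\Gamma H^+(y-Hv^{(k-1)}),\qquad v^{(k)}=\Pi_{\mathcal S_k}(x^{(k)}).\tag{2}$$

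For Gaussian masks $\Gamma=BI$, so this is the recursion analyzed in [1]. The **unit-step GAP-net**, which is the recursion implemented there, is

$$v^{(0)}=H^\top y,\qquad x^{(k)}=v^{(k-1)}+H^+(y-Hv^{(k-1)}),\qquad v^{(k)}=\mathcal D_k(x^{(k)}).\tag{3}$$

Plain projections can fail in (3). Take independent Gaussian masks, $B\ge3$, a constant $x^*\ne0$, and $\mathcal D_k=\Pi_{\{0,x^*\}}$. As $n$ grows, $\langle Px^*,x^*\rangle\to\|x^*\|^2/B<\|x^*\|^2/2$. So with probability tending to one, $v^{(k)}=0$ for all $k\ge1$. Theorem 3 repairs this inside the first denoisers.

## IV. Theoretical Analysis

Suppose the network uses $K$ distinct generators. The number of stages is arbitrary. Fix any $h\ge\eta\ln(3\Lambda Bn/\eta)+\ln K$, and define

$$\tau=\rho\sqrt{\frac{\kappa h}{n}},\qquad \nu=\sigma\sqrt{\frac{h}{mn}},\qquad\theta=\tau+\nu.\tag{4}$$

All proofs are in Section V.

**Theorem 1.** *Consider (2) with Gaussian masks, and fix $x^*\in\mathcal Q$. With probability at least $1-C\mathrm e^{-h}$,*

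$$\|v^{(k)}-x^*\|\le\delta_k+C\tau\quad\text{for all }k\ge1.$$

*With the same probability, the bound $(2\sqrt B+1)\delta_k+C\tau$ holds for all $k\ge1$ and all $x^*\in\mathcal Q$ simultaneously.*

If $C\tau\le\delta_k$, then $v^{(k)}$ is within $3\delta_k\le2B\delta_k$ of the best approximation of $x^*$ in $\mathcal G_k$. The recursive inequality of [1, Theorem 1] therefore holds with contraction factor zero.

**Theorem 2.** *Consider (2) with on/off masks, and fix $x^*\in\mathcal Q$. With probability at least $1-C\mathrm e^{-h}$,*

$$\|v^{(k)}-x^*\|^2\le(\delta_k+C\tau+C\nu)^2+C\sqrt m\,\delta_{k-1}\tau\quad\text{for all }k\ge2.\tag{5}$$

In both theorems, starting from an arbitrary $v^{(0)}$ delays the conclusion by one stage.

**Theorem 3.** *Consider (3) with a single generator of range $\mathcal G$ and distortion $\delta$, and fix $x^*\in\mathcal Q$. The following hold with probability at least $1-C\mathrm e^{-h}$.*

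*(i) For Gaussian masks, let $\mathcal D_1(x)=\Pi_{\mathcal G}(Bx)$ and $\mathcal D_k=\Pi_{\mathcal G}$ for $k\ge2$. Then $\|v^{(k)}-x^*\|\le\delta+C\tau$ for all $k\ge1$.*

*(ii) For on/off masks, let $\mathcal S=J\mathcal G+J^\perp\mathcal G$ and*

$$\mathcal D_1(x)=\Pi_{J\mathcal G}(Jx/p),\qquad \mathcal D_2(x)=\Pi_{\mathcal S}\Big(Jx+\frac B\beta J^\perp x\Big),\qquad\mathcal D_k=\Pi_{\mathcal S}\quad(k\ge3).$$

*Then $v^{(2)}$ satisfies (5), and $\|v^{(k)}-x^*\|^2\le\delta^2+C(\sqrt m\,\delta\theta+\theta^2)$ for all $k\ge3$.*

The two bounds in (ii) have the same order when $\nu\le\tau$. None of the denoisers depends on the realization of the masks.

For the converse, define the minimax risk

$$\mathcal R=\sup_{g,\mathcal Q}\ \inf_{\hat x}\ \sup_{x^*\in\mathcal Q}\ \mathrm E\|\hat x(y,H)-x^*\|^2.$$

Here $g$ ranges over generators with parameters $(\eta,\Lambda,\rho)$, and $\mathcal Q$ over the classes that $g$ covers with distortion $\delta$. The decoder may know both. Put

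$$T=\frac{\Lambda^2n}{\kappa m\eta},\qquad h_*=\eta\ln(\mathrm e+T),$$

and define $\tau_*$ and $\nu_*$ by (4) with $h_*$ in place of $h$.

**Theorem 4.** *Let the masks be Gaussian or on/off, and either independent or linearly shifted. Assume $\tau_*\le\rho$ and $\sigma\le m\rho$. Then*

$$\mathcal R\ge c\min\Big\{\rho^2,\ \delta^2+\sqrt m\,\delta\tau_*+\nu_*^2+\frac{\tau_*^2}{\psi}\Big\},\qquad \psi=\ln\Big(\mathrm e+\min\Big\{T,\frac{\tau_*}{\sqrt m\,\delta}\Big\}\Big).$$

**Corollary 1.** *In the setting of Theorem 4, assume $T\ge B$ and take $h=\eta\ln(3\Lambda Bn/\eta)$.*

*(i) If $\tau\le\max\{\sqrt m\,\delta,\nu\}$, then up to absolute constants*

$$\mathcal R\asymp\min\{\rho^2,\ \delta^2+\sqrt m\,\delta\tau+\nu^2\}.$$

*(ii) Let $\sigma=0$ and $0<\delta\le c\rho$. GAP-net attains root-mean-square error $2\delta$ when $n\ge C\kappa m\rho^2h/\delta^2$. No decoder guarantees this error when $n\le c\kappa m\rho^2h/\delta^2$.*

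The bounds also prescribe the mask density. Up to constants, (5) is smallest when $pB$ equals $(\sigma^2h/(n\delta\tau))^{2/3}$, clipped to $[1,B/2]$. Without noise this gives $p=1/B$, which quantifies the preference for $p<1/2$ found in [3].

## V. Proof of the main results

We first establish a general concentration result, from which Theorems 1–3 follow deterministically. Those theorems are trivial if $\tau>\rho$, since every error is at most $3\rho$. So in Sections V-A and V-B we assume $\tau\le\rho$, and hence $h\le n$.

### A. A general concentration result

Let $\mathcal V=\{0,x^*\}\cup\bigcup_k\mathcal G_k$ and $\mathcal E=J(\mathcal V-\mathcal V)+J^\perp(\mathcal V-\mathcal V)$. The set $\mathcal E$ contains $\mathcal V-\mathcal V$ and is closed under $J$ and $J^\perp$. Its elements have entries bounded by $r=3\rho$, and its static elements have entries bounded by $\rho$. Define

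$$A(e,e')=B\langle e,Pe'\rangle=\frac1n\sum_i\frac{(d_i^\top e_i)(d_i^\top e_i')}{N_i},\qquad Z(e)=B\langle e,H^+z\rangle=\frac1n\sum_iz_i\frac{d_i^\top e_i}{N_i}.$$

**Theorem 5.** *With probability at least $1-C\mathrm e^{-h}$, the following hold for all $e,e'\in\mathcal E$, all static $a\in\mathcal E$ and all dynamic $w,w'\in\mathcal E$. For Gaussian masks,*

$$|A(e,e')-\langle e,e'\rangle|\le C\tau(\|e\|+\tau).\tag{6}$$

*For on/off masks,*

$$|A(a,e)-m\langle a,e\rangle|\le C\tau(\sqrt m\|a\|+\tau),\tag{7}$$

$$|A(w,w')-\beta\langle w,w'\rangle|\le C\tau(\|w\|+\tau),\tag{8}$$

$$|Z(a)|\le C\nu(\sqrt m\|a\|+\tau),\qquad|Z(w)|\le C\nu(\|w\|+\tau).\tag{9}$$

We need two lemmas. The first handles the reuse of mask elements.

**Lemma 1.** *Let $X_i$ be a function of $d_i$ such that*

$$\ln\mathrm E\exp(\lambda(X_i-\mathrm EX_i))\le C\lambda^2\rho^2s_i^2\quad\text{for }|\lambda|\le c/\rho^2.$$

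*Put $s^2=\frac1n\sum_is_i^2$. With probability at least $1-2\mathrm e^{-17h}$,*

$$\Big|\frac1n\sum_i(X_i-\mathrm EX_i)\Big|\le C\tau(s+\tau).$$

*The hypothesis holds whenever*

$$\mathrm E|X_i|^q\le Cq!\,(C\rho^2)^{q-1}s_i^2\quad\text{for all integers }q\ge2.\tag{10}$$

*Proof.* Finner's inequality [11] states that $\mathrm E\prod_if_i\le\prod_i(\mathrm Ef_i^\kappa)^{1/\kappa}$ for nonnegative functions of independent variables, provided each variable enters at most $\kappa$ of the functions. Therefore

$$\ln\mathrm E\exp\Big(\lambda\sum_i(X_i-\mathrm EX_i)\Big)\le C\kappa\lambda^2\rho^2ns^2\quad\text{for }|\lambda|\le\frac c{\kappa\rho^2}.$$

By Markov's inequality, for each such $\lambda>0$ the centered sum has absolute value at most $17h/\lambda+C\kappa\lambda\rho^2ns^2$ with the stated probability. Choose $\lambda=\min\{\sqrt{h/(\kappa\rho^2ns^2)},\,c/(\kappa\rho^2)\}$.

The last claim follows from $\ln\mathrm E\mathrm e^{\lambda X}-\lambda\mathrm EX\le\sum_{q\ge2}|\lambda|^q\mathrm E|X|^q/q!$. ∎

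The second lemma controls the random normalization in GAP, uniformly in $p$ and $B$. For one pixel with mask vector $d$, write $N=|d|^2$ and $Y(w)=d^\top w/|d|$.

**Lemma 2.** *Let $w,w'\in[-r,r]^B$ and $s^2=|w|^2/B$. For on/off masks, assume that $w$ and $w'$ each sum to zero. Then*

$$\mathrm E\Big[Y(w)^2\exp\Big(\frac{Y(w')^2}{8r^2}\Big)\Big]\le Cs^2.$$

*For on/off masks, this also holds conditionally on $N$.*

*Proof.* For Gaussian $d$, the variables $|d|$ and $Y(w)$ are independent, and $\mathrm E|d|^{2q}\ge B^q$. Thus $\mathrm EY(w)^{2q}\le(2q-1)!!\,s^{2q}$. It follows that $\mathrm EY(w)^4\le3s^4$ and $\mathrm E\exp(Y(w')^2/(4r^2))\le\sqrt2$. The Cauchy–Schwarz inequality finishes this case.

For on/off $d$, condition on $N$. If $N\in\{0,B\}$, then $Y(w)=0$. Otherwise $d$ indicates a uniformly random $N$-subset. Tilt this law by $\exp(\lambda d^\top w')$, write $\mathrm E_\lambda$ for the tilted expectation, and let $\pi_b=\mathrm E_\lambda d_b$.

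Exchanging two coordinates changes the weight by a factor of at most $\mu=\mathrm e^{2|\lambda|r}$, so $\pi_b\le\mu\pi_{b'}$ for all $b,b'$. Since $\sum_b\pi_b=N$, we get $\mu^{-1}\le B\pi_b/N\le\mu$. As $w$ sums to zero,

$$|\mathrm E_\lambda d^\top w|=\Big|\sum_b\Big(\pi_b-\frac NB\Big)w_b\Big|\le(\mu-1)Ns.$$

Let $\Sigma$ be the tilted covariance matrix of $d$. For $b\ne b'$, the entry $\Sigma_{bb'}$ is a positive multiple of $F_{N-2}F_N-F_{N-1}^2$. Here $F_j$ is the $j$th elementary symmetric polynomial in the other $B-2$ weights $\mathrm e^{\lambda w'_l}$, taken as zero for $j$ out of range. Newton's inequalities give $\Sigma_{bb'}\le0$. The rows of $\Sigma$ sum to zero because $N$ is fixed. Hence

$$w^\top\Sigma w=\frac12\sum_{b\ne b'}|\Sigma_{bb'}|(w_b-w_{b'})^2\le2\sum_b\Sigma_{bb}w_b^2\le2\mu Ns^2.$$

Hoeffding's bound for sampling without replacement [15] gives $\mathrm E[\exp(\lambda d^\top w')\mid N]\le\exp(\lambda^2Nr^2/2)$.

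Now take $\lambda=\gamma/(2r\sqrt N)$ with $\gamma\in\mathbb R$. Then $\mu\le\mathrm e^{|\gamma|}$ and $\mu-1\le|\gamma|\mathrm e^{|\gamma|}/\sqrt N$. The three estimates combine to

$$\mathrm E\big[Y(w)^2\mathrm e^{\gamma Y(w')/(2r)}\mid N\big]\le\mathrm e^{\gamma^2/8}\big(2\mathrm e^{|\gamma|}+\gamma^2\mathrm e^{2|\gamma|}\big)s^2.$$

Integrating over $\gamma\sim\mathcal N(0,1)$ proves the lemma. ∎

*Proof of Theorem 5.*

**The net.** Let $\omega=\rho\eta/(Bn)$. Divide each latent cube into subcubes of side at most $\omega/(\Lambda\rho)$, and select one point of $\mathcal U^{\eta_k}$ from each subcube that has one. Their images, together with $0$ and $x^*$, form an $\omega$-net $\mathcal V_0\subset\mathcal V$ of size at most $\mathrm e^h+2\le\mathrm e^{2h}$.

Build $\mathcal E_0$ from $\mathcal V_0$ as $\mathcal E$ was built from $\mathcal V$. It is a $4\omega$-net of $\mathcal E$ with at most $\mathrm e^{8h}$ points, and it is closed under $J$ and $J^\perp$. We prove each inequality for fixed vectors with failure probability $C\mathrm e^{-17h}$, and take a union bound over pairs in $\mathcal E_0$.

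**Inequalities (6) and (8).** The summands have the form $YY'$, with $Y=Y(e_i)$ and $Y'=Y(e_i')$, where $e,e'$ are dynamic in the on/off case. For $q\ge2$,

$$|YY'|^q\le Y^2\big(Y^{2q-2}+Y'^{\,2q-2}\big).$$

Expanding the exponential in Lemma 2 gives (10) with $s_i^2=|e_i|^2/B$. The means are determined by $\mathrm EP$, so Lemma 1 gives both inequalities.

**Inequality (7).** Write $a_i=\alpha_i\mathbf 1$. The $i$th summand of $A(a,e)$ is exactly $\alpha_id_i^\top e_i$, so $\mathrm EA(a,e)=m\langle a,e\rangle$. After centering, this summand is a sum of independent terms bounded by $3\rho^2$, with total variance at most $9\rho^2m\alpha_i^2$. Since $\mathrm e^x\le1+x+x^2$ for $|x|\le1$, Lemma 1 applies with $s_i^2=m\alpha_i^2$.

**Inequality (9).** Given the masks, $Z(a)$ is a centered Gaussian with variance at most $\sigma^2\|a\|^2/n$. This proves the first bound. The conditional variance of $Z(w)$ is

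$$\frac{\sigma^2}{mn}\cdot\frac1n\sum_iW_i,\qquad W_i=\frac{m\,Y(w_i)^2}{N_i}.$$

Let $s_i^2=|w_i|^2/B$. On the event $N_i\ge m/2$ we have $W_i\le2Y(w_i)^2$, whose moments Lemma 2 controls. The event $N_i<m/2$ has probability at most $\mathrm e^{-m/8}$. On it, $W_i\le mr^2$ and $\mathrm E[W_i\mid N_i]\le Cms_i^2$. It therefore contributes to $\mathrm EW_i^q$ at most

$$Cm^q\mathrm e^{-m/8}r^{2q-2}s_i^2\le C8^qq!\,r^{2q-2}s_i^2.$$

So $W_i$ satisfies (10), and $\mathrm EW_i\le Cs_i^2$. Lemma 1 gives $\frac1n\sum_iW_i\le C(\|w\|+\tau)^2$, and the Gaussian tail bound proves the second part of (9).

**Extension to $\mathcal E$.** We always have

$$|A(e,e')|\le B\|e\|\|e'\|,\qquad|Z(e)|\le\sqrt{B/n}\,|z|\,\|e\|.$$

Also $|z|^2\le5n\sigma^2$ with probability at least $1-\mathrm e^{-n}\ge1-\mathrm e^{-h}$. Moving to net points therefore changes the left sides of (6)–(8) by at most $CB\rho\omega\le C\tau^2$, and those of (9) by at most $C\sigma\sqrt B\,\omega\le C\nu\tau$. The changes on the right sides are absorbed because $\sqrt m\,\omega\le\tau$. ∎

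### B. Proofs of Theorems 1–3

We work on the event of Theorem 5 and write $e^{(k)}=x^*-v^{(k)}$. This vector lies in $\mathcal E$ for $k\ge1$, and also for $k=0$ in (2).

Two elementary facts are used repeatedly. If $\tilde v=\Pi_{\mathcal S}(x)$ and $\hat v=\Pi_{\mathcal S}(x+\xi)$, then expanding $\|\hat v-x-\xi\|^2\le\|\tilde v-x-\xi\|^2$ gives

$$\|\hat v-x\|^2\le\|\tilde v-x\|^2+2\langle\xi,\hat v-\tilde v\rangle.\tag{11}$$

For nonnegative numbers,

$$\varepsilon^2\le s^2+t(\varepsilon+s)+\Delta\quad\Longrightarrow\quad\varepsilon^2\le s^2+C(ts+t^2+\Delta).\tag{12}$$

Indeed, completing the square gives $\varepsilon\le s+t+\sqrt\Delta$, which we substitute back.

*Proof of Theorem 1.* We have $x^{(k)}=x^*+\xi$ with $\xi=(BP-I)e^{(k-1)}$. By (6), $\langle\xi,e\rangle\le C\tau(\|e\|+\tau)$ for every $e\in\mathcal E$. Then (11) gives

$$\|e^{(k)}\|^2\le\delta_k^2+C\tau(\|e^{(k)}\|+\delta_k+\tau),$$

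and (12) proves the first claim.

For the uniform claim, apply Theorem 5 with $x^*$ omitted from $\mathcal V$. Given any $x^*\in\mathcal Q$, let $\tilde v=\Pi_{\mathcal G_k}(x^*)$ and $e=v^{(k)}-\tilde v$. Then

$$x^{(k)}-\tilde v=(BP-I)(\tilde v-v^{(k-1)})+BP(x^*-\tilde v).$$

Since $A$ is positive semidefinite, Cauchy–Schwarz and (6) give $A(e,x^*-\tilde v)\le(\|e\|+C\tau)\sqrt B\delta_k$. Applying (11) with $x=\tilde v$ yields

$$\|e\|^2\le(2\sqrt B\delta_k+C\tau)(\|e\|+C\tau).$$

Hence $\|e\|\le2\sqrt B\delta_k+C\tau$, and the triangle inequality completes the proof. ∎

*Proof of Theorem 2.* Let $a_k=\|Je^{(k)}\|$ and $b_k=\|J^\perp e^{(k)}\|$. Let $\delta_k'$ be the distance from $Jx^*$ to $J\mathcal G_k$, and $\delta_k''$ the distance from $J^\perp x^*$ to $J^\perp\mathcal G_k$. Then $\delta_k'^2+\delta_k''^2\le\delta_k^2$. Put

$$\xi=x^{(k)}-x^*=(\Gamma P-I)e^{(k-1)}+\Gamma H^+z.$$

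For static $a\in\mathcal E$, (7) and (9) give

$$\langle\xi,a\rangle=\frac{A(a,e^{(k-1)})-m\langle a,e^{(k-1)}\rangle+Z(a)}m\le\frac{C\theta(\sqrt m\|a\|+\tau)}m.$$

Applying (11) and (12) to the static projection, we obtain for all $k\ge1$

$$a_k^2\le\delta_k'^2+C\Big(\frac{\theta\delta_k}{\sqrt m}+\frac{\theta^2}m\Big),\qquad\text{so}\qquad\sqrt m\,a_k\le\sqrt m\,\delta_k+C\theta.\tag{13}$$

For dynamic $w\in\mathcal E$,

$$\beta\langle\xi,w\rangle=\big[A(w,J^\perp e^{(k-1)})-\beta\langle w,J^\perp e^{(k-1)}\rangle\big]+A(Je^{(k-1)},w)+Z(w).$$

By (7)–(9), this is at most $C\theta(\|w\|+\tau)+C\tau\sqrt m\,a_{k-1}$. Thus the factor $\sqrt m$ multiplies only the previous static error, which (13) bounds when $k\ge2$. Applying (11) and (12) to the dynamic projection gives

$$b_k^2\le\delta_k''^2+C(\theta\delta_k+\theta^2+\sqrt m\,\delta_{k-1}\tau).\tag{14}$$

Adding (13) and (14) proves (5). ∎

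*Proof of Theorem 3.* Since $PH^\top=H^\top$, we have $x^{(1)}=H^+y$. The linear step in (3) is the orthogonal projection onto $\mathcal M=H^+y+\ker H$, and

$$B\operatorname{dist}(x^*-e,\mathcal M)^2=F(e)+B\|H^+z\|^2,\qquad F(e)=A(e,e)+2Z(e).$$

If $\mathcal D_k$ is the projection onto a set containing $v^{(k-1)}$, then

$$\operatorname{dist}(v^{(k)},\mathcal M)\le\|v^{(k)}-x^{(k)}\|\le\|v^{(k-1)}-x^{(k)}\|=\operatorname{dist}(v^{(k-1)},\mathcal M).$$

So $F(e^{(k)})\le F(e^{(k-1)})$ at every such stage.

(i) The first iterate equals that of (2), so $\|e^{(1)}\|\le\delta+C\tau$. From $F(e^{(k)})\le F(e^{(1)})$, (6) and (12), we get $\|e^{(k)}\|\le\|e^{(1)}\|+C\tau$.

(ii) Keep the notation of the previous proof. The iterate $v^{(1)}$ is the static part of the first iterate of (2), so $a_1$ obeys (13). Because $J^\perp v^{(1)}=0$,

$$\frac B\beta J^\perp x^{(2)}=J^\perp\big(v^{(1)}+\Gamma H^+(y-Hv^{(1)})\big).$$

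Hence $b_2$ obeys (14).

For the static part of stage 2, let $u=Jv^{(2)}-v^{(1)}$. Since $v^{(1)}\in J\mathcal G$, we may apply (11) with $x=v^{(1)}$. With (7) and (9), this gives

$$\|u\|^2\le\frac2B\big(A(u,e^{(1)})+Z(u)\big)\le2p\langle u,e^{(1)}\rangle+\frac{C\theta(\sqrt m\|u\|+\tau)}B.$$

Divide by $p$, and use $\|u\|^2\le\|u\|^2/p$ and $\|u\|\le a_1+a_2$. Then

$$a_2^2=a_1^2-2\langle u,e^{(1)}\rangle+\|u\|^2\le a_1^2+\frac{C\theta(\sqrt m(a_1+a_2)+\tau)}m.$$

By (12), $a_2$ also obeys (13). This proves (5) for $v^{(2)}$.

For the later stages, let $E_k^2=ma_k^2+\beta b_k^2$. By (7)–(9),

$$|F(e^{(k)})-E_k^2|\le C\theta(E_k+\tau).$$

Monotonicity of $F$ and (12) give $E_k^2\le E_2^2+C(\theta E_2+\theta^2)$. The bounds at stage 2 give $E_2\le C(\sqrt m\,\delta+\theta)$, and then

$$m(a_k^2-\delta'^2)+\beta(b_k^2-\delta''^2)\le C(\sqrt m\,\delta\theta+\theta^2).$$

Both differences on the left are nonnegative, because $\delta'$ and $\delta''$ are minimal distances. Since $m\ge1$ and $\beta\ge1/4$, the claim follows. ∎

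### C. Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* We construct a family of priors, bound their Bayes risk, and then cover their supports by generators.

**Cells.** Under the linear shift, $\lceil B/2\rceil$ consecutive pixels share $\lfloor B/2\rfloor+1$ mask variables. So in either layout, $\lceil\kappa/2\rceil$ consecutive pixels have an even number $B'\in[B/3,B]$ of variables in common. A *cell* consists of the entries of these pixels that are multiplied by these $B'$ variables.

There are at least $\lfloor n/\kappa\rfloor$ cells on disjoint sets of pixels. Each occupies a fraction $\chi\in[\kappa/(6n),\kappa/n]$ of the cube. Split the variables of a cell into two equal halves, with sums $S_+$ and $S_-$. This also splits the cell into halves.

**The prior.** Choose positive integers $t,j$ with $j\le m$ and $tj\le n/\kappa$, and form $t$ groups of $j$ cells. Put

$$\alpha=c_0\rho,\qquad u=\frac\rho4\sqrt{\frac jm},$$

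where $c_0\le1/4$ is a small absolute constant. Independently, give each group a uniform sign $s$, and give each cell an offset $\zeta$ with density $f(\zeta)=u^{-1}\cos^2(\pi\zeta/(2u))$ on $[-u,u]$.

The signal equals $\zeta+s\alpha$ on the first half of a cell, $\zeta-s\alpha$ on the second half, and zero outside the chosen cells. Let $\mathcal Q$ be the support of this prior. Noise can only increase the risk, so we discard it. Every pixel of a cell then records the same number,

$$\zeta(S_++S_-)+s\alpha(S_+-S_-).$$

Let $D=(S_+-S_-)/(S_++S_-)$, with $0/0=0$. Given the masks, the two signs correspond to translates of $f$ at distance $2\alpha|D|$. Since $\int((\sqrt f)')^2=\pi^2/(4u^2)$, the Hellinger affinity of these translates is at least

$$1-\min\Big\{1,\frac{\pi^2\alpha^2D^2}{2u^2}\Big\}=1-\min\Big\{1,\ 8\pi^2c_0^2\frac mjD^2\Big\}.$$

For on/off masks, let $S=S_++S_-$. Given $S$, the difference $S_+-S_-$ is a sum of $S$ draws without replacement from a balanced $\pm1$ population. Therefore

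$$\mathrm ED^2\le\mathrm E[1/S;\,S\ge1]\le\mathrm E\frac2{S+1}\le\frac2{pB'}\le\frac6m.$$

For Gaussian masks, $j=m=1$ and $D$ is standard Cauchy. Given the masks, affinities multiply over the cells of a group. In both models, a small enough $c_0$ thus makes the expected affinity of a group at least $1/2$.

A test between two equally likely hypotheses errs with probability at least a quarter of the squared affinity [14]. The groups are independent given the masks. By Jensen's inequality, every decoder therefore misses each sign with probability at least $1/16$.

The $\pm1$ patterns of the groups are orthogonal to one another and to the offsets, and each has squared norm $j\chi$. Estimate each sign by correlating $\hat x$ with its pattern. Each miss costs at least $\alpha^2j\chi$ in squared error, so

$$\mathrm E\|\hat x-x^*\|^2\ge\frac{\alpha^2tj\chi}{16}\ge c\,\frac{\kappa\rho^2tj}n.\tag{15}$$

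**Generators.** Let $t=l\eta$ and $\mathcal U=[-1,1]$, and assign $l$ groups to each latent coordinate. That coordinate traces, at constant speed, a polygonal curve supported on its groups. The generator is the sum of these $\eta$ curves. Their supports are disjoint, so the generator is admissible if each curve has $\|\cdot\|$-length at most $2\Lambda\rho/\sqrt\eta$.

For an integer $q\ge1$, round every offset to the midpoint of one of $q$ equal subintervals of $[-u,u]$. We use this only when $j=1$ or $q=1$, so each group has $2q$ rounded configurations. Let each curve visit all $(2q)^l$ configurations of its groups. Then

$$\text{distortion}\le\frac{u\sqrt{tj\chi}}q\le\frac{j\rho}{4q}\sqrt{\frac{\kappa t}{mn}},\qquad\text{length}\le\big((2q)^l-1\big)\rho\sqrt{\frac{\kappa jl}n}.\tag{16}$$

Put $l_q=\lfloor\ln(\mathrm e+T)/(6\ln(2q))\rfloor$. If $l=l_q\ge1$, then $(2q)^{3l}\le(2q)^{6l}-\mathrm e\le T$. The length is then at most $\rho\sqrt{T\kappa m/n}=\Lambda\rho/\sqrt\eta$, which is admissible. The choice $l=q=1$ is also admissible, since $j\eta\le n/\kappa$. Hence for $q=1$ we may use $\bar l=\max\{1,l_1\}$, which satisfies $ch_*\le\bar l\eta\le h_*$.

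It remains to bound $\mathcal R$ below by each term of the theorem, capped at $\rho^2$. Write $\bar\delta=\sqrt m\,\delta$. Note that $\tau_*\le\rho$ means $h_*\le n/\kappa$.

**The term $\delta^2$.** Take $j=1$ and $t=\lfloor n/\kappa\rfloor$, and scale the prior by $\min\{1,\delta/\rho\}$. The zero generator covers its support with distortion $\delta$, and (15) gives $\mathcal R\ge c\min\{\rho^2,\delta^2\}$.

**The term $\tau_*^2/\psi$.** First take $j=l=1$ without rounding. The configurations of a cell form two segments, which lie on a curve of length at most $\frac32\rho\sqrt\chi\le2\rho/\sqrt\eta$. The distortion is zero, and (15) gives

$$\mathcal R\ge\frac{c\kappa\rho^2\eta}n=\frac{c\tau_*^2}{\ln(\mathrm e+T)}.\tag{17}$$

If $\delta>0$, also take $j=1$ and $q=\lceil\tau_*/\bar\delta\rceil$. When $l_q\ge1$, the choice $l=l_q$ has distortion at most $\tau_*/(4q\sqrt m)\le\delta$ by (16). Then (15) gives $\mathcal R\ge c\tau_*^2/\ln(2q)$. When $l_q=0$, the same bound follows from (17). Together these give $\mathcal R\ge c\tau_*^2/\psi$.

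**The term $\bar\delta\tau_*$.** If $\bar\delta\le\tau_*$, this term is at most $2\tau_*^2/\psi$. If $\bar\delta>m\tau_*$, it is at most $\delta^2$. In the remaining case, take

$$q=1,\qquad l=\bar l,\qquad j=\Big\lfloor\min\Big\{\frac{\bar\delta}{\tau_*},\frac{\rho^2}{\tau_*^2}\Big\}\Big\rfloor.$$

Then $1\le j\le m$ and $tj\le n/\kappa$. By (16), the distortion is at most $j\tau_*/(4\sqrt m)\le\delta$. By (15),

$$\mathcal R\ge cj\tau_*^2\ge c\min\{\rho^2,\bar\delta\tau_*\}.$$

**The term $\nu_*^2$.** Here the masks are on/off and $\sigma>0$, and we keep the noise. In either layout, use single-pixel cells as for $\kappa=1$, with zero offsets and

$$t=\bar l\eta,\qquad j=\lfloor n/t\rfloor,\qquad\alpha^2=\frac14\min\Big\{\rho^2,\frac{\sigma^2t}{mn}\Big\}.$$

The restriction $j\le m$ is not needed now. Since $\mathrm E(S_+-S_-)^2\le m$, the expected Kullback–Leibler divergence between the two signs of a group is at most $2jm\alpha^2/\sigma^2\le1/2$. By Pinsker's inequality, each sign is missed with probability at least $1/4$. As in (15), the risk is at least $c\alpha^2\ge c\min\{\rho^2,\nu_*^2\}$.

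A curve through all sign patterns of $\bar l$ groups has length at most $(2^{\bar l}-1)2\alpha/\sqrt\eta$. This is admissible if $\bar l=1$. If $\bar l>1$, then $8^{\bar l}\le T$, and $\sigma\le m\rho$ gives

$$4^{\bar l}\alpha^2\le\frac{8^{\bar l}m\rho^2\eta}n\le\Lambda^2\rho^2.$$

So the curve is admissible again, and the distortion is zero. ∎

*Proof of Corollary 1.* We have $h_*\le2h$. Since $T\ge B$, we also have $h\le\eta\ln(3B^3T)\le5h_*$.

The failure events in Theorems 1 and 2 add at most $C\rho^2\mathrm e^{-h}\le C\rho^2\eta/n\le C\tau^2$ to the expected squared error. Hence the second iterate of (2) satisfies

$$\mathrm E\|v^{(2)}-x^*\|^2\le(\delta+C\theta)^2+C\sqrt m\,\delta\tau.$$

The zero estimate has risk at most $\rho^2$. Comparing these two bounds with Theorem 4 proves (i).

For (ii), the displayed bound is at most $4\delta^2$ when $\sqrt m\,\tau\le c\delta$. When $\sqrt m\,\tau\ge C\delta$ and $\delta\le c\rho$, Theorem 4 gives $\mathcal R>4\delta^2$. ∎

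## VI. Conclusions

GAP-net reaches twice the distortion of its generative model with $O(\kappa m\rho^2h/\delta^2)$ noiseless pixels. In the range of Corollary 1, no decoder improves on this order. Independent Gaussian masks incur no power of $B$, a linear shift costs a factor $B$, and on/off coding costs a factor $pB$. One stage for Gaussian masks, or two for on/off masks, already attains these rates, even with the unit step.

As in [1], the denoisers are ideal projections and Gaussian masks are treated without noise. A logarithmic gap remains when $T<B$, or when both the distortion and the noise are very small. It is also open whether shift patterns other than the linear one let GAP-net avoid the factor $\kappa$.
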